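# Finite Delay Moments in the FCFS Multiserver-Job Queue: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Job durations in data centers are extremely variable, and one long job withholds several servers at once. We determine the effect on delays in the multiserver-job queuing model under FCFS scheduling. We consider finitely many job classes, i.i.d. jobs with arbitrary class-dependent service times of finite mean, independent renewal arrivals, and one or several resource types. For every stable arrival rate and every $r>0$, we give a necessary and sufficient condition for the stationary waiting time to have a finite moment of order $r$. At finitely many critical rates, we also assume that inter-arrival times have finite variance. The condition is the same for all classes, and it involves the packing of jobs only through the stability thresholds of smaller data centers. For regularly varying service times, we obtain the waiting time tail up to constant factors, with an exponent given by a knapsack problem. The proofs rest on matching upper and lower bounds for the fluctuations of the saturated system.

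## 1 Introduction

In the Multiserver-Job Queuing Model (MJQM), each job holds several servers for its whole service time. Baccelli, Olliaro, Ajmone Marsan and Marin [1] showed that, under First-Come First-Served (FCFS) scheduling, the stability threshold of a system with $s$ servers is $1/\gamma(s)$. Here $\gamma(s)$ is the growth rate of the *pile* obtained when all jobs are present from the start. They also gave an algorithm for sampling approximations of the stationary waiting time $W$.

Stability says little about delays when service times are as heavy-tailed as those measured in production [13]. Is the mean of $W$ finite? Is its variance finite, as the usual confidence intervals require? Do small jobs fare better than large ones? The answer available in [1] is that $\mathbb E\sigma^{r+1}<\infty$ implies $\mathbb EW^r<\infty$, where $\sigma$ is a service time. This is the condition for a single server, and it takes no account of spare capacity.

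**Our contribution.** We give the exact condition. Suppose that a collection $A$ of long jobs is in service. The other jobs then use a smaller data center, which may be stable, critically loaded or overloaded. Let $R_A$ be the minimum of independent residual service times, one for each job in $A$. Then $\mathbb EW^r$ is finite if and only if the following variables have finite moments of order $r$:

- $R_A$, for each $A$ that overloads the remaining servers;
- the backlog built during $R_A$ arrivals by a critically loaded *single-server* queue, capped at $R_A$, for each $A$ that leaves the remaining servers critically loaded.

The second case occurs at only finitely many arrival rates, and there we assume inter-arrival times of finite variance. In more detail, for i.i.d. jobs from finitely many classes and independent renewal arrivals:

- We prove this criterion for all $r>0$, with no regularity assumption on service times (Theorem 1).
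- We find the order of $\mathbb P(W>x)$ for regularly varying service times (Theorem 2).
- We prove that removing the resources of any one job strictly lowers the stability threshold (Lemma 3).
- We bound the fluctuations of the pile from both sides, although no general formula for its growth rate is known (Sections 5 and 6).

Section 2 reviews prior work and Section 3 lists the standard tools we use. Section 4 defines the model. Sections 5 and 6 analyze the pile and the critically loaded queue. Sections 7 and 8 treat moments and tails, and Section 9 concludes.

## 2 Prior Work

Delay analyses of the FCFS MJQM mostly concern mean values under exponential or phase-type service times [7, 8]. For general service times, [1] obtains the stability threshold and the sufficient condition above from the monotone-separable framework of Baccelli and Foss [2, 3]. We know of no published necessary and sufficient condition for this model.

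More is known when each job needs one server. The condition $\mathbb E\sigma^{r+1}<\infty$ goes back to Kiefer and Wolfowitz [10], and Scheller-Wolf and Sigman [11] showed that spare servers weaken it. For a GI/GI/$s$ queue with non-integer load $\varrho$, Scheller-Wolf and Vesilo [12] and Foss and Korshunov [6] found the exact condition: the minimum of $s-\lfloor\varrho\rfloor$ residual service times must have a finite moment of order $r$. Foss [5] posed the integer case as a problem. Blanchet and Murthy [4] found the order of the tail for $s=2$, $\varrho=1$ and regularly varying service times. They identified the mechanism behind our second case, in which one long job leaves a critical queue behind. Knapsack problems for tail exponents appear in the fluid queues of Zwart, Borst and Mandjes [14].

The upper bounds in [6, 12] split the queue into smaller queues with the same total capacity. Capacity is not additive in the MJQM, and [1, Appendix A] shows that assigning servers at random shrinks the stability region. We instead reserve resources for the long jobs and control the pile of the others. We borrow the block majorant of [2, 3], and we use the martingale method for subadditive quantities in the manner of Kesten [9].

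## 3 Background

We write $f\lesssim g$ if $f\le Cg$, where $C$ may depend on the model and on fixed parameters, but not on the variables $n,t,u,x$. We write $f\asymp g$ if also $g\lesssim f$. A *dyadic* number is one of $1,2,4,\dots$ We use Kingman's subadditive ergodic theorem, Karamata's theorem, and the following standard inequalities.

**(B1) Burkholder and Rosenthal.** Let $M$ be a martingale with $M_0=0$ and $|M_i-M_{i-1}|\le\xi_i$, where the $\xi_i$ are i.i.d. For $p\ge2$,
$$\mathbb E\max_{j\le n}|M_j|^p\le C_p\big[(n\mathbb E\xi^2)^{p/2}+n\mathbb E\xi^p\big].$$

**(B2) Bennett.** Let $X_i\le h$ be independent and centered, with total variance at most $S$. Some partial sum exceeds $y>0$ with probability at most $(3S/(yh))^{y/h}$.

**(B3) Paley–Zygmund.** If $\mathbb EX=0$, $\mathbb EX^2\ge u^2/C$ and $\mathbb EX^4\le Cu^4$, then $\mathbb P(X>\zeta u)\ge\zeta$ for some $\zeta>0$ depending only on $C$.

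**(B4) Lower deviations.** If $\tau_i\ge0$ are i.i.d. with finite variance, then $\mathbb E\big[\max_{0\le j\le n}\sum_{i\le j}(\mathbb E\tau-\tau_i)\big]^p\lesssim n^{p/2}$ for every $p>0$. This follows from $\mathbb Ee^{\theta(\mathbb E\tau-\tau)}\le e^{\theta^2\mathbb E\tau^2/2}$ for $\theta\ge0$.

## 4 The Multiserver-Job Queue and Its Piles

### 4.1 Model Description

There are $d$ resource types, with capacity $s\in\mathbb N^d$. The MJQM of [1] has $d=1$. Each of finitely many classes $c$ has positive probability and a nonzero demand vector $a_c\le s$ with nonnegative integer entries.

Job $n\in\mathbb Z$ arrives at time $T_n$. It has a class, the corresponding demand $\alpha_n$, and a service time $\sigma_n>0$. The pairs (class, service time) are i.i.d. We assume a finite mean service time and choose the time unit so that $\mathbb E\sigma=1$. The inter-arrival times are i.i.d. copies of $\tau$, independent of the jobs, with $\mathbb E\tau=1/\lambda$.

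For a finite sequence of jobs and a capacity $k$, call start times $(B_n)$ *admissible* if
$$B_n\ge\max(B_{n-1},T_n),\qquad \alpha_n+\sum_{i<n}\alpha_i\mathbf 1\{B_i+\sigma_i>B_n\}\le k. \tag{1}$$
FCFS chooses each $B_n$ in turn as small as possible, with $B_n=\infty$ if $\alpha_n\not\le k$. Auxiliary systems may have zero service times. After time $B_{n-1}$, the resources held by jobs preceding $n$ can only decrease. Hence a job that has to wait would start at the same time if it arrived earlier.

**Lemma 1.**

(a) *FCFS start times are no later than any admissible ones. Hence deleting jobs, shortening them, advancing arrivals or adding capacity delays no job.*

(b) *Lengthening one job by $y$ delays every start and completion by at most $y$.*

(c) *Let a set $J$ of jobs have total demand $a\le k$. Each other job starts no later than it would with $J$ deleted and capacity $k-a$.*

*Proof.* Let $B'$ be admissible. If $B_i\le B'_i$ for all $i<n$, then $B'_n$ satisfies the constraints defining $B_n$. This proves (a). For (b), postpone all later jobs by $y$ and use (a).

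For (c), give the jobs outside $J$ their start times in the smaller system, and start each $n\in J$ at $\max(B_{n-1},T_n)$. This respects the order. The jobs outside $J$ never hold more than $k-a$, and those in $J$ never hold more than $a$. ∎

We refer to (c) as *reserving* resources for $J$.

Fix any class for job $0$. The stationary waiting time $W$ is the increasing limit, as $n\to\infty$, of its waiting time when the system starts empty with job $-n$. For $d=1$, this is coordinate $\alpha_0$ of the Loynes vector $M_\infty$ of [1].

### 4.2 Piles

Serve an interval $I$ of jobs alone with capacity $k$, all arriving at time $0$. Let $G_I^k$ be the start time of the last job and $H_I^k$ the time at which all are complete. Both are $0$ if $I$ is empty. We omit $k$ when it is clear, and write $G_n,H_n$ for $I=[1,n]$. The *overhang* is $\rho_n=H_n-G_n$, which is at most $\max_{i\le n}\sigma_i$ when every class fits in $k$.

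For consecutive intervals $I,I'$, Lemma 1(a) gives
$$G_I+G_{I'}\le G_{I\cup I'},\qquad G_I+H_{I'}\le H_{I\cup I'}\le H_I+H_{I'}. \tag{2}$$
If every class fits in $k$, then $G_n/n$ and $H_n/n$ converge almost surely to a constant $\gamma(k)\in(0,1]$, and $\mathbb EG_n\le n\gamma(k)\le\mathbb EH_n$. Otherwise we put $\gamma(k)=\infty$. For $d=1$ this is the growth rate of [1]. We assume stability throughout: $\lambda\gamma(s)<1$.

*Truncating at $u$* means replacing service times by $\sigma_i\wedge u$. The resulting rate $\gamma_u(k)$ satisfies, by Lemma 1(b),
$$\gamma(k)-\mathbb E(\sigma-u)^+\le\gamma_u(k)\le\gamma(k). \tag{3}$$

We also need a converse to reservation. Suppose that some jobs preceding job $i$ have total demand $a$ and complete no earlier than time $y$. Then, for $n\ge i$,
$$B_n\ge\min\big(y,\;B_i+G^{k-a}_{[i,n]}\big). \tag{4}$$
Indeed, if $B_n<y$, then $(B_l-B_i)_{i\le l\le n}$ is admissible for the pile with capacity $k-a$.

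### 4.3 Configurations of Long Jobs

A *configuration* $A$ is a finite multiset of classes, and $a(A)$ is its total demand. We call $A$ *safe*, *critical* or *overloading* according as $\lambda\gamma(s-a(A))$ is less than, equal to or greater than $1$.

Let $\mathcal K$ be the set of critical configurations, and $\mathcal O$ the set of minimal overloading ones. Both are finite, and $\mathcal K$ is empty for all but finitely many $\lambda$.

Let $\sigma^{(c)}$ be a service time of class $c$. Its residual version $\hat\sigma^{(c)}$ has tail $\mathbb E(\sigma^{(c)}-x)^+/\mathbb E\sigma^{(c)}$. For nonempty $A$, define $R_A$ by
$$\mathbb P(R_A>x)=\prod_{c\in A}\mathbb P(\hat\sigma^{(c)}>x),$$
counting classes with multiplicity.

## 5 Analysis of the Pile

In this section and the next, we fix $k$ with $\gamma=\gamma(k)<\infty$.

### 5.1 The Effect of One Long Job

**Lemma 2.** *Truncate the service times at arbitrary deterministic levels in $[1,\infty]$. The overhangs $\rho_n$ are tight, uniformly in $n$ and in the levels.*

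*Proof.* If $\rho_n>y$, then $\sigma_i>y+G_{(i,n]}$ for some $i\le n$. At most $\|k\|_1$ jobs run at once, so comparison with truncation at $1$ gives
$$\|k\|_1\,(G_{(i,n]}+1)\ge\sum_{i<l\le n}(\sigma_l\wedge1).$$
This sum is independent of $\sigma_i$, and the renewal function of $\sigma\wedge1$ grows at most linearly. Summing over $i$ yields $\mathbb P(\rho_n>y)\lesssim\mathbb E[1+\sigma;\sigma>y]$, which tends to $0$. ∎

**Lemma 3.** *For every class $c$, $\gamma(k-a_c)>\gamma(k)$.*

*Proof.* Put $k'=k-a_c$ and assume $\gamma(k')<\infty$. Let $m\ge1$ be the largest number of class $c$ jobs that fit in $k'$. Then $m+1$ fit in $k$. Choose $K$ so that $\mathbb P(1/K\le\sigma^{(c)}\le K)>0$ and so that each overhang of the $k'$-pile is at most $K$ with probability at least $1/2$.

Cut the jobs into blocks of fixed length $b\ge Km(m+1)(3K+1)$. Call a block *good* if the overhang just before it is at most $K$ and all its jobs have class $c$ and service times in $[1/K,K]$. Each block is good with probability bounded away from $0$.

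Consider a good block with total service time $S\ge b/K$. Let $t$ be the start time of the preceding job, or $0$ for the first block. With capacity $k'$, the last job of the block starts no earlier than $t+S/m-K$. With capacity $k$, we can wait until $t+K$ and serve the block $m+1$ jobs at a time. All jobs so far are then complete by
$$t+2K+\frac S{m+1}\le t+\frac Sm-K-1.$$
So all later jobs can be advanced by one time unit.

Doing this for each good block in turn shows that $H_n^{k'}-H_n^k$ is at least the number of good blocks. Take expectations and divide by $n$. ∎

By Lemma 3 and (3), we can fix $\gamma'$ and $u_0\ge1$ with $\gamma<\gamma'<\gamma_{u_0}(k-a_c)$ for all $c$. Put $\theta_0=\min(1/2,1/\gamma')$.

**Lemma 4.** *After enlarging $u_0$, there is $\eta\in(0,1]$ with the following property. Let $i\le n/2$, fix the class of job $i$, and truncate the other service times at arbitrary levels in $[u_0,\infty]$. Let $h(y)$ be the mean of $H_n$ when job $i$ has service time $y$. Then $h$ is nondecreasing and $1$-Lipschitz, and*
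$$h(y)-h(0)\ge\eta y\qquad(u_0\le y\le n).$$

*Proof.* The first two properties follow from Lemma 1. Put $\ell=\lfloor\theta_0y\rfloor$, $I=(i,i+\ell]$ and $I'=(i+\ell,n]$. The start time $B_i$ does not depend on $y$. By (4), and by Lemma 1(a),
$$H_n(y)\ge B_i+\min(y,G_I^{k-\alpha_i})+H_{I'},\qquad H_n(0)\le B_i+\rho_{i-1}+H_I+H_{I'}.$$
Let $\Delta=(\gamma'-\gamma)/3$. For large $y$, uniformly in the other parameters, the three inequalities
$$G_I^{k-\alpha_i}\ge\ell\gamma',\qquad H_I\le\ell(\gamma+\Delta),\qquad\rho_{i-1}\le\ell\Delta$$
hold together with probability at least $1/2$. Since $\ell\gamma'\le y$, they imply $H_n(y)-H_n(0)\ge\ell\Delta$. The difference is always nonnegative. ∎

### 5.2 Fluctuations

Write $v(u)=\mathbb E(\sigma\wedge u)^2$ and
$$Q_p(n,u)=(nv(u))^{p/2}+n\mathbb E(\sigma\wedge u)^p.$$

**Lemma 5.**

(a) *For $u\ge u_0$, $\gamma-\gamma_u\ge\frac\eta2\mathbb E(\sigma-u/\eta)^+$.*

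(b) *If $\sigma$ is unbounded, then for large $u$ and $n\ge u$, the pile truncated at $u$ satisfies $\operatorname{Var}H_n\gtrsim nv(u)$.*

*Proof.* (a) Truncate the jobs at $u$ one at a time. No step increases $\mathbb EH_n$. By Lemma 4, each step $i\le n/2$ lowers it by at least $\mathbb E[(\eta\sigma-u)^+;\sigma\le n]$. Divide by $n$ and let $n\to\infty$.

(b) Since the jobs are independent, $\operatorname{Var}H_n\ge\sum_i\operatorname{Var}\mathbb E[H_n\mid\text{job }i]$. Choose $y_0$ with $\mathbb P(\sigma^{(c)}\le y_0)\ge1/2$ for all $c$, and let $u\ge y_1=\max(u_0,2y_0/\eta)$.

Given the class of job $i\le n/2$, draw two independent service times $\sigma,\tilde\sigma$. On $\{\sigma\ge y_1,\tilde\sigma\le y_0\}$, Lemma 4 gives $h(\sigma\wedge u)-h(\tilde\sigma\wedge u)\ge\eta(\sigma\wedge u)/2$. So the $i$-th variance is at least $\frac{\eta^2}{16}\mathbb E[(\sigma\wedge u)^2;\sigma\ge y_1]$. This is $\gtrsim v(u)$ because $\mathbb P(\sigma\ge y_1)>0$. ∎

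The upper bound needs more than Lemma 1(b). A job with a large demand can cause a long blockage even if its own service time is zero. The next proof shows that a later job of the same class would soon have caused that blockage anyway.

**Lemma 6.** *Truncate at $u\ge1$, let $\sigma^*$ be the largest of the first $n$ truncated service times, and put*
$$F=\sigma^*+\max_{0\le j\le n}\big(H_{(j,n]}-(n-j)\gamma_u\big).$$
*For $p\ge2$, both $\mathbb E|H_n-\mathbb EH_n|^p$ and $\mathbb EF^p$ are $\lesssim Q_p(n,u)$.*

*Proof.* In this proof, $\sigma_l$ denotes the truncated service time. Let $H^{(i)}$ be the value of $H_n$ with job $i$ deleted. Let $j$ be the first index such that all classes appear in $(i,j]$, or $j=n$ if there is none. We claim that
$$0\le H_n-H^{(i)}\le\Delta:=\sigma_i+\dots+\sigma_j. \tag{5}$$

Take the FCFS schedule without job $i$. Let $t$ be the start time of job $j$ if all classes appear in $(i,j]$, and $t=H^{(i)}$ otherwise. From time $t$ on, the jobs preceding $i$ leave room for one job of any class. In the first case this is because they have already left room for each class, and in the second they are all complete. Keep those jobs in place, run $i,\dots,j$ one after another from time $t$, and postpone all later jobs by $\Delta$. This schedule is admissible, which proves (5).

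Let $\mathcal F_i$ be generated by jobs $1,\dots,i$, and put $M_i=\mathbb E[H_n\mid\mathcal F_i]-\mathbb EH_n$. The number of jobs needed to see all classes has finite mean. So Wald's identity and (5) give
$$0\le\mathbb E[H_n-H^{(i)}\mid\mathcal F_i]\le\sigma_i+C.$$
Since $H^{(i)}$ does not depend on job $i$, it follows that $|M_i-M_{i-1}|\le\sigma_i+C+1$. By (B1), $\mathbb E\max_i|M_i|^p\lesssim Q_p(n,u)$. This proves the first bound.

For any $0\le j\le n$, (2) gives $H_{(j,n]}\le H_n-G_j$ and
$$\mathbb E[H_n\mid\mathcal F_j]\le H_j+\mathbb EH_{n-j}\le G_j+\sigma^*+(n-j)\gamma_u+\mathbb E\sigma^*.$$
Thus $F\le2\max_j|M_j|+2\sigma^*+\mathbb E\sigma^*$. Finally, $\mathbb E(\sigma^*)^p\le n\mathbb E(\sigma\wedge u)^p$. ∎

## 6 The Critically Loaded Queue

We now show that a critically loaded MJQM builds its backlog at the same speed as a single server, up to constants. Define
$$g(t)=\mathbb E[\sigma(\sigma\wedge t)]=v(t)+t\,\mathbb E(\sigma-t)^+,\qquad N(t)=\frac{t^2}{g(t)},\qquad w(t)=\frac{v(t)}{g(t)}.$$
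Informally, $N(t)$ jobs produce fluctuations of size $t$.

The function $g$ is nondecreasing, and $g(t)/t\le1$ decreases to $0$. So $N(t)/t\ge1$ increases to $\infty$, and $N(t)/t^2$ is nonincreasing. Also $N(t)\mathbb P(\sigma>t)\le w(t)\le1$.

Fix $r>0$ and $\varepsilon\in(0,1/2]$, and put
$$\varphi_n(t)=(n\wedge N(t))\,\mathbb P(\sigma>t)+\mathbf 1\{N(t)\le n,\ w(t)\ge\varepsilon\},\qquad\Phi(n)=\sum_{t\le n\text{ dyadic}}t^r\varphi_n(t).$$
The two terms of $\varphi_n$ account for one long job and for the accumulation of many shorter ones.

**Lemma 7.** *Suppose that $\sigma$ is unbounded. There is $\zeta\in(0,1)$ such that, for all large $t$ and all $n\ge t$, some integer $m\in[\zeta t,n]$ satisfies*
$$\mathbb P(G_m-m\gamma>\zeta t)\ge\zeta\varphi_n(t).$$

*Proof.* It suffices to treat each term of $\varphi_n$ separately.

*One long job.* Put $\Delta=\theta_0(\gamma'-\gamma)/4$, $\ell=\lfloor\theta_0t\rfloor$ and $m=n\wedge\lfloor\delta N(t)\rfloor$, with $\delta\le1$ to be chosen. For large $t$ we have $m\ge t$.

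For $j\le m$, consider $H_j$ truncated at $t$. Its mean is at least $j\gamma-\delta t$ by (3), and its variance is $\lesssim\delta t^2$ by Lemma 6. By Chebyshev's inequality and Lemma 2, we can fix $\delta$ so that $\mathbb P(G_j\ge j\gamma-\Delta t)\ge0.9$ for large $t$ and all $j\le m$.

For $i\le m/2$, let $E_i$ be the event that $\sigma_i>t$ and
$$G_{[1,i)}\ge(i-1)\gamma-\Delta t,\qquad G^{k-\alpha_i}_{(i,i+\ell]}\ge\ell\gamma',\qquad G_{(i+\ell,m]}\ge(m-i-\ell)\gamma-\Delta t.$$
On $E_i$, (2) and (4) give $G_m-m\gamma\ge\ell(\gamma'-\gamma)-\gamma-2\Delta t$, which exceeds $\Delta t$ for large $t$.

For large $t$, $\mathbb P(E_i)\ge\frac34\mathbb P(\sigma>t)$. For $i\ne j$, $\mathbb P(E_i\cap E_j)\le\mathbb P(\sigma>t)^2$. Since $m\mathbb P(\sigma>t)\le1$, Bonferroni's inequality gives $\mathbb P(\bigcup E_i)\gtrsim m\mathbb P(\sigma>t)$, as required.

*Many shorter jobs.* Suppose that $N(t)\le n$ and $w(t)\ge\varepsilon$. Put $u=\theta t$, with $\theta\in(0,1)$ to be chosen. If $N(t)\mathbb P(\sigma>u)\ge\varepsilon/2$, then $N(u)\mathbb P(\sigma>u)\ge\theta^2\varepsilon/2$, and the first part applied at level $u$ suffices.

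Otherwise, $v(u)\ge v(t)-t^2\mathbb P(\sigma>u)\ge\varepsilon g(t)/2$. Take $m=\lfloor\theta^2N(t)\rfloor$. For large $t$ we have $m\ge u$, $\varepsilon u^2/4\le mv(u)\le u^2$, and
$$m\mathbb E(\sigma-u)^+\le m\big[t\mathbb P(\sigma>u)+\mathbb E(\sigma-t)^+\big]\le2\theta u.$$
Let $X=H_m-\mathbb EH_m$ for the pile truncated at $u$, and let $\rho_m$ be the overhang of that pile. Lemmas 5(b) and 6 give $\mathbb EX^2\gtrsim u^2$ and $\mathbb EX^4\lesssim u^4$, with constants independent of $\theta$. By (B3), $\mathbb P(X>\zeta_1u)\ge\zeta_1$ for some $\zeta_1$ independent of $\theta$.

By (3), the untruncated pile satisfies $G_m-m\gamma\ge X-2\theta u-\rho_m$. Take $\theta=\zeta_1/8$ and use Lemma 2. ∎

Let $Z_n\ge0$ be the time needed after $T_0$ to complete jobs $-n,\dots,-1$, with their actual arrival times, in an initially empty system of capacity $k$. For $p\ge2$, put $\chi_n(t)=t^{-p}Q_p(n\wedge N(t),t)$.

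**Lemma 8.** *Suppose that $\lambda\gamma(k)=1$ and $\mathbb E\tau^2<\infty$. For large $x$ and all $n$,*
$$\mathbb P(Z_n>x)\lesssim\chi_n(x)+\sum_{i\ge1:\ N(2^{i-1}x)<n}\chi_n(2^ix). \tag{6}$$
*Moreover,*
$$\sum_{x\le n\text{ dyadic}}x^r\,\mathbb P(Z_n>x)\lesssim1+\Phi(n). \tag{7}$$

*Proof of (6).* Put $t_i=2^ix$. Going backward from job $-1$, cut the jobs into blocks $i=0,\dots,I$ of lengths $m_i=\lceil N(t_i)\rceil$, shortening the oldest block if necessary. Note that $N(t_i)<n$ for $i<I$.

If $w(t_i)>\eta/4$ for some $i<I$, then $\chi_n(t_i)\ge(\eta/4)^{p/2}$ and (6) is trivial. Otherwise, Lemma 5(a) and the bound $\mathbb E(\sigma-t/\eta)^+\ge\mathbb E(\sigma-t)^+-(t/\eta)\mathbb P(\sigma>t)$ give
$$m_i(\gamma-\gamma_{t_i})\ge\frac{\eta t_i}2\Big(1-w(t_i)-\frac{w(t_i)}\eta\Big)\ge\frac{\eta t_i}4\qquad(i<I). \tag{8}$$

Truncate block $i$ at $t_i$. This changes the block with probability at most $m_i\mathbb P(\sigma>t_i)\lesssim\chi_n(t_i)$. Let $T^{(i)}$ be the arrival time of the job following block $i$. Define $F_i$ as the sum of two terms:

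- the variable $F$ of Lemma 6 for this block;
- the maximum, over $0\le j\le m_i$, of $j/\lambda$ minus the sum of the $j$ inter-arrival times preceding $T^{(i)}$.

By Lemma 6 and (B4), $\mathbb P(F_i>\eta t_i/8)\lesssim\chi_n(t_i)$.

Now serve each block by FCFS, but only after all older blocks are complete. This schedule is admissible. Let block $i$ finish at $T^{(i)}+D_i$.

Suppose that some job of block $i$ starts on arrival, and take the last such job. Its predecessors in the block finish within the largest service time of the block, and the arrival times of its successors play no role. Lemma 1(a) then gives $D_i\le F_i$. This case always holds for $i=I$.

If no job of block $i$ starts on arrival, the block is served as a pile from the completion of block $i+1$. Since $1/\lambda=\gamma$, (8) gives $D_i\le D_{i+1}+F_i-\eta t_i/4$.

If $F_i\le\eta t_i/8$ for every $i$, downward induction gives $D_i\le\eta t_i/8$ for every $i$. In particular $D_0\le x$. A union bound proves (6).

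*Proof of (7).* Choose $p>r+2$ with $2^r(3/4)^{p/2}<1$. All sums below are dyadic. Since $N(y)\ge2y$ for large $y$, (6) shows that the left side of (7) is $\lesssim1+\sum_{t\le n}t^r\chi_n(t)$.

For $y\le t$, we have $n\wedge N(t)\le(t/y)^2(n\wedge N(y))$. So the second term of $\chi_n(t)$ satisfies
$$t^{-p}(n\wedge N(t))\,\mathbb E(\sigma\wedge t)^p\lesssim t^{2-p}+\sum_{y\le t}(y/t)^{p-2}\varphi_n(y).$$
Its total contribution is $\lesssim1+\Phi(n)$.

The first term of $\chi_n(t)$ is $z(t)^{p/2}$, where $z(t)=(n\wedge N(t))v(t)/t^2\le w(t)\le1$. We claim that
$$z(2t)\le\tfrac23z(t)+2\varphi_n(t).$$
We use $v(2t)\le v(t)+3t^2\mathbb P(\sigma>t)$ and $g(2t)\ge2g(t)-v(t)$, both of which hold pointwise under the expectation. There are three cases:

- If $N(t)>n$, the first inequality suffices.
- If $N(t)\le n$ and $w(t)<\varepsilon$, then $g(2t)\ge\frac32g(t)$, and the claim follows from $z(2t)\le v(2t)/g(2t)$.
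- In the remaining case, $\varphi_n(t)\ge1$.

Since $\varphi_n\le2$, the claim implies $z(2t)^{p/2}\le(3/4)^{p/2}z(t)^{p/2}+C\varphi_n(t)$. Multiply by $(2t)^r$ and sum. By the choice of $p$, $\sum_{t\le n}t^rz(t)^{p/2}\lesssim1+\Phi(n)$. ∎

For real $n\ge0$, let
$$V(n)=\max_{0\le j\le n}\sum_{i=1}^j(\sigma_i-1),\qquad\psi(n)=\mathbb E\,(V(n)\wedge n)^r.$$
The function $\psi$ is nondecreasing. Splitting the walk into pieces shows that $\psi(2n)\lesssim\psi(n)$ for $n\ge1$.

**Lemma 9.** *If $\sigma$ is unbounded, then $1+\psi(n)\asymp1+\Phi(n)$ for integers $n\ge1$.*

*Proof.* The function $\Phi$ depends on the model only through the law of $\sigma$. Apply Lemmas 7 and 8 to one server with $\tau\equiv1$. There $Z_n$ has the law of $V(n)$, and $G_m-m\le V(n)$ for $m\le n$. ∎

## 7 Moments

### 7.1 Upper Bound

For a parameter $\delta>0$, call job $-j$, $j\ge1$, *$x$-long* if $\sigma_{-j}>2\delta\max(x,j)$. The expected number of $x$-long jobs of class $c$ is at most
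$$\frac1{2\delta}\,\mathbb E[\sigma^{(c)};\sigma^{(c)}>2\delta x]\lesssim\mathbb P(\hat\sigma^{(c)}>\delta x). \tag{9}$$
Their classes form a configuration $A_x$. Almost surely, $A_x$ is finite, decreases with $x$ and is eventually empty.

**Lemma 10.** *Suppose that $\lambda\gamma(k)<1$ and $\mathbb E\sigma^{1+\xi}<\infty$ for some $\xi\in(0,1]$. Let $q>0$ and $Z=\lim_nZ_n$. For every sufficiently small $\delta$, if each job $-j$ is truncated at $2\delta\max(x,j)$, then $\mathbb P(Z>x)\lesssim x^{-q}$ for $x\ge1$. Without truncation,*
$$\mathbb P(Z>x)\lesssim x^{-q}+\mathbb E(\sigma-\delta x)^+.$$

*Proof.* Choose $b$ and $K$ with $\Delta=b\,\mathbb E(\tau\wedge K)-\mathbb EH_b>0$. Going backward from job $-1$, cut the jobs into blocks $i=1,2,\dots$ of length $b$. Let $Y_i$ be the value of $H$ for truncated block $i$. Let $U_i$ be the sum of the $b$ inter-arrival times following its jobs, each truncated at $K$.

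Serve each block as a pile once all its jobs have arrived and the older blocks are complete. With $X_i=Y_i-U_i-\mathbb E(Y_i-U_i)$, this gives
$$Z\le bK+\sup_{l\ge0}\sum_{i\le l}(X_i-\Delta).$$
Put $\Delta'=\min(1,\Delta)/2$. For large $x$, the event $Z>x$ therefore requires $\max_{l\le y}\sum_{i\le l}X_i>\Delta'y$ for some $y\in\{x,2x,4x,\dots\}$.

For $i\le y$ and large $x$, we have $X_i\le3\delta b^2y$ and $\operatorname{Var}X_i\lesssim y^{1-\xi}$. By (B2), the event for a given $y$ has probability at most $(Cy^{-\xi})^{\Delta'/(3\delta b^2)}$. Take $\delta$ small and sum over $y$. The last statement follows by adding the probability that some job is $x$-long. ∎

By Lemma 3, adding any class to a critical configuration makes it overloading. Hence, for $A\in\mathcal K$,
$$\mathbb E(\sigma-x)^+\;\mathbb P(R_A>x)\lesssim\sum_{A'\in\mathcal O}\mathbb P(R_{A'}>x). \tag{10}$$
Write $Z_n^A$ for $Z_n$ with capacity $s-a(A)$.

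**Lemma 11.** *Suppose that $\mathbb E\sigma^{1+\xi}<\infty$ for some $\xi>0$, and let $q>0$. For some $\delta\in(0,1)$ and all integers $x\ge2$,*
$$\mathbb P(W>x)\lesssim x^{-q}+\sum_{A\in\mathcal O}\mathbb P(R_A>\delta x/2)+\sum_{A\in\mathcal K}\ \sum_{n=x,2x,4x,\dots}\mathbb P(\delta n<R_A\le2\delta n)\,\mathbb P(Z^A_{2n}>x/2).$$

*Proof.* Choose $\delta$ so that Lemma 10 applies to $s-a(A)$ for each of the finitely many safe $A$.

If $A_x$ is safe, reserve resources for the $x$-long jobs. The truncation in Lemma 10 does not affect the other jobs, so this case contributes $\lesssim x^{-q}$.

If $A_x$ is overloading, it contains some $A\in\mathcal O$. By (9) and a union bound over tuples of distinct jobs, this has probability $\lesssim\sum_{A\in\mathcal O}\mathbb P(R_A>\delta x)$.

Suppose that $A_x$ is critical. Let $n$ be the last of $x,2x,4x,\dots$ for which $A_n$ is not safe. Then $A=A_n$ is critical and $A_{2n}$ is safe. Let $J$ be the set of $n$-long jobs. It contains a job $-j$ with $j<2n$, because $A_n\ne A_{2n}$. Its subset $J'$ of jobs older than $-2n$ consists of $2n$-long jobs, so the configuration $A'$ of $J'$ is safe.

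Reserve resources for $J'$. With capacity $s-a(A')$, the other jobs older than $-2n$ are complete at some time $T_{-2n}+Z'$, with $Z'\ge0$. Postpone all arrivals from job $-2n$ on by $Z'$, and reserve resources for the rest of $J$. This shows that $W\le Z'+Z''$, where $Z''$ is $Z^A_{2n}$ computed with $J$ deleted.

Take a union bound over the possible sets $J$ and assignments of classes to them. For each choice, $(Z',Z'')$ is independent of the classes and service times of the jobs in $J$. By Lemmas 1(a) and 10,
$$\mathbb P(Z'+Z''>x)\lesssim x^{-q}+\mathbb E(\sigma-\delta x/2)^++\mathbb P(Z^A_{2n}>x/2).$$
The expected number of $n$-long jobs $-j$ of class $c$ with $j<2n$ is at most
$$2n\,\mathbb P(\sigma^{(c)}>2\delta n)\lesssim\mathbb P(\delta n<\hat\sigma^{(c)}\le2\delta n).$$
Use this for one job of $J$ and (9) for the others. The probabilities that the chosen jobs are $n$-long and have the assigned classes then sum to $\lesssim\mathbb P(\delta n<R_A\le2\delta n)$. Finally, sum over $n$ and absorb the middle term using (10). ∎

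### 7.2 Lower Bound

Put $\Lambda=2/\lambda+1$. For nonempty $A$, let $L_A$ be the largest $n\ge1$ such that some distinct jobs $-j$, with $j>n$ and $\sigma_{-j}>\Lambda j$, have configuration $A$. Put $L_A=0$ if there is no such $n$. The variable $L_A$ is almost surely finite. For $n\ge1$, the event $\{L_A=n\}$ depends only on jobs older than $-n$.

**Lemma 12.** *There are $C,\zeta>0$ for which the following hold.*

(a) *For $A\in\mathcal O\cup\mathcal K$ and $n\ge1$, $\mathbb P(L_A\ge n)\gtrsim\mathbb P(R_A>Cn)$.*

(b) *For $A\in\mathcal O$ and large $n$, $\mathbb P(W>\zeta n)\gtrsim\mathbb P(L_A\ge n)$.*

(c) *If $A\in\mathcal K$, $\mathbb E\tau^2<\infty$ and $\sigma$ is unbounded, then $\mathbb P(W>\zeta t)\gtrsim\mathbb E[\varphi_{L_A}(t);L_A\ge t]$ for large $t$.*

*Proof.* (a) Give each element $c$ of $A$ its own residue class of indices modulo $|A|$. The expected number of suitable jobs with that residue is $\gtrsim\mathbb P(\hat\sigma^{(c)}>\Lambda(n+|A|))$. A union of independent events has probability at least a constant times the minimum of $1$ and their total probability. Different residues are independent, and (a) follows.

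For the other parts, put $k=s-a(A)$ and
$$\Gamma_m=\{T_0-T_{-j}\le2j/\lambda\text{ for all }j\ge m\}.$$
Then $\mathbb P(\Gamma_m)\to1$. If $m\le n\le L_A$ and $\Gamma_m$ occurs, the jobs defining $L_A$ complete after $T_0+n$. So (4) gives
$$W\ge\min\big(n,\;G^k_{[-m,-1]}-(T_0-T_{-m})\big). \tag{11}$$

(b) Take $m=n$. The second term of (11), divided by $n$, converges in probability to $\gamma(k)-1/\lambda\in(0,\infty]$. This term and $\Gamma_n$ are independent of $\{L_A\ge n\}$.

(c) On $\{L_A=n\}$ with $n\ge t$, take $m$ from Lemma 7. For large $t$, the event $\Gamma_m\cap\{T_0-T_{-m}\le m/\lambda\}$ has probability at least $1/3$. This follows from the central limit theorem, or is immediate if $\tau$ is constant. This event, the pile in (11) and $\{L_A=n\}$ are independent. Apply Lemma 7 and sum over $n$. ∎

### 7.3 The Moment Condition

**Theorem 1.** *Consider the model of Section 4.1 with $\lambda\gamma(s)<1$. If $\mathcal K\neq\emptyset$, assume $\mathbb E\tau^2<\infty$. For every $r>0$ and every class of job $0$, $\mathbb EW^r<\infty$ if and only if*

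(i) *$\mathbb ER_A^r<\infty$ for every $A\in\mathcal O$, and*

(ii) *$\mathbb E\,(V(R_A)\wedge R_A)^r<\infty$ for every $A\in\mathcal K$, where $R_A$ is independent of $V$.*

*Proof.* Condition (ii) says that $\mathbb E\psi(R_A)<\infty$.

*Sufficiency.* For each class $c$, some $A\in\mathcal O$ consists only of copies of $c$. So (i) gives $\mathbb P(\hat\sigma^{(c)}>x)\lesssim x^{-r/|A|}$. Hence $\mathbb E\sigma^{1+\xi}<\infty$ for some $\xi>0$.

Apply Lemma 11 with $q>r$, multiply by $x^r$ and sum over dyadic $x$. The first two terms have finite sums by (i). By (7), each $A\in\mathcal K$ contributes at most a constant times
$$\sum_{n\text{ dyadic}}\mathbb P(\delta n<R_A\le2\delta n)\,\big(1+\Phi(2n)\big).$$
If $\sigma$ is bounded, this sum has finitely many nonzero terms. Otherwise, by Lemma 9, it is $\lesssim1+\mathbb E\psi(2R_A/\delta)$. This is finite by (ii) and the doubling property of $\psi$.

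*Necessity.* Parts (a) and (b) of Lemma 12 give (i). Condition (ii) is automatic if $\sigma$ is bounded. Otherwise, multiply part (c) by $t^r$ and sum over dyadic $t$ to obtain $\mathbb E\Phi(L_A)<\infty$. Lemma 9 gives $\mathbb E\psi(L_A)<\infty$. Since $\psi$ is nondecreasing and doubling, part (a) gives (ii). ∎

**Remark 1 (Special cases).** Except at finitely many arrival rates, only (i) remains. If $\mathbb E\sigma^2<\infty$ and $r\le2$, then (ii) is equivalent to $\mathbb ER_A^{r/2}<\infty$, by Doob's inequality and the central limit theorem. With one class of unit demand, $\gamma(k)=1/k$, so at non-integer loads the theorem reduces to the criterion of [6, 12].

**Remark 2 (When is the single-server condition necessary?).** If a class $c$ job cannot run together with a job of some class $c'$, then $\{c\}$ is overloading at every arrival rate. So $\mathbb EW^r<\infty$ requires $\mathbb E(\sigma^{(c)})^{r+1}<\infty$, however light the load and however rare and short the jobs of class $c'$.

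## 8 Tails

Suppose now that, for each class, either $\mathbb P(\sigma^{(c)}>x)$ is regularly varying with index $-\nu_c<-1$, or $\sigma^{(c)}$ has all moments finite, in which case $\nu_c=\infty$. Assume that $\nu=\min_c\nu_c$ is finite. Put
$$\beta=\min(\nu,2),\qquad\kappa_A=\sum_{c\in A}(\nu_c-1).$$

**Theorem 2.** *Under these assumptions and those of Theorem 1, for every class of job $0$, as $x\to\infty$,*
$$\mathbb P(W>x)\asymp\sum_{A\in\mathcal O}\mathbb P(R_A>x)+\sum_{A\in\mathcal K}\Big[\mathbb P(R_A>N(x))+\mathbb P(\sigma>x)\int_x^{N(x)}\mathbb P(R_A>u)\,du\Big]. \tag{12}$$
*In particular, $\mathbb P(W>x)=x^{-\kappa+o(1)}$, where (with $\min\emptyset=\infty$)*
$$\kappa=\min\Big(\min_{A\in\mathcal O}\kappa_A,\ \ \beta\min_{A\in\mathcal K}\kappa_A\Big).$$

*Proof.* Some $A\in\mathcal O$ has $\kappa_A<\infty$. Configurations with $\kappa_A=\infty$ contribute less than any power of $x$, both in (12) and in Lemma 11, so we discard them. For the others, the tail of $R_A$ is regularly varying with index $-\kappa_A$.

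Karamata's theorem gives three facts:

- $\mathbb E(\sigma-x)^+\asymp x\mathbb P(\sigma>x)$. Hence $w(x)$ is bounded below for large $x$, and we choose $\varepsilon$ below this bound.
- $N$ is regularly varying with index $\beta$.
- $\mathbb E(\sigma\wedge x)^p\lesssim x^p\mathbb P(\sigma>x)$ for $p>\nu$.

By (10), for $A\in\mathcal K$, the quantity $x\mathbb P(\sigma>x)\mathbb P(R_A>x)$ is at most a constant times the first sum in (12). It follows that multiplying $x$ by a constant changes the right side of (12) by at most a constant factor.

For the lower bound, use Lemma 12 together with
$$\mathbb E[\varphi_{L_A}(x);L_A\ge x]\ge\mathbb P(L_A\ge N(x))+\mathbb P(\sigma>x)\int_x^{N(x)}\mathbb P(L_A\ge u)\,du.$$

For the upper bound, use Lemma 11 with $q$ large. If $2n<N(x/2)$, the sum in (6) is empty, and
$$\mathbb P(Z^A_{2n}>x/2)\lesssim(n/N(x))^{p/2}+n\mathbb P(\sigma>x).$$
For larger $n$, bound this probability by $1$. The contribution of $A\in\mathcal K$ is then at most a constant times
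$$\mathbb E\big(1\wedge R_A/N(x)\big)^{p/2}+\mathbb P(\sigma>x)\,\mathbb E[R_A;\ \delta x<R_A\le N(x)].$$
For $p>2\kappa_A$, the first term is $\lesssim\mathbb P(R_A>N(x))$. The last expectation is $\lesssim x\mathbb P(R_A>x)+\int_x^{N(x)}\mathbb P(R_A>u)\,du$. This proves (12).

Finally, the integral term in (12) has exponent $\min(\nu-1+\kappa_A,\ \nu-\beta+\beta\kappa_A)$. The first number is at least $\min_{A'\in\mathcal O}\kappa_{A'}$ by Lemma 3, and the second is at least $\beta\kappa_A$. ∎

**Remark 3 (Computing the exponent).** Let $d=1$, and suppose that no $k$ has $\lambda\gamma(k)=1$. Let $k_\lambda$ be the smallest number of servers that keeps the workload stable, which can be estimated with Algorithm 2 of [1]. Then $\kappa$ solves a covering knapsack problem:
$$\kappa=\min\Big\{\sum_cn_c(\nu_c-1):\ \sum_cn_ca_c>s-k_\lambda,\ \ n_c\in\{0,1,2,\dots\}\Big\}.$$

**Remark 4 (The five-class example).** The example in [1] has $20$ servers and demands $1,2,5,10,15$. Give all classes Pareto service times of shape $1.4$, without the upper cutoff used there. A job of demand $10$ excludes one of demand $15$, so $\kappa=0.4$ at every stable load. Every class therefore has infinite mean waiting time, including the jobs that need one server. If all demands were $1$ and $\lambda\mathbb E\sigma<1$, the same $20$ servers would give $\kappa=8$.

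## 9 Conclusion

The growth rate $\gamma(s)$ determines whether the FCFS MJQM is stable. We have shown that the rates $\gamma(k)$ of smaller systems, together with the service time distributions, determine which delay moments are finite, and that the answer is the same for all classes.

Three questions are not addressed here. We assumed inter-arrival times of finite variance at the critical rates. We did not identify the constants in (12). Our proofs also use independence and a finite number of classes, so dependent workloads and continuous demands would need further arguments.
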